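# A Sharp Positivity Threshold for Adaptive Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A univariate density $f\ge c$ is estimated under integrated square error with weight $1/f$. For fixed $c>0$, cross-validation is known to adapt to unknown smoothness. Here $c=n^{-\gamma}$, and rates are measured up to factors $n^{o(1)}$. It is shown that one estimator can attain the minimax rate for all Hölder exponents in an interval $[s_0,s_1]$, $s_0<s_1$, if and only if $\gamma\le 2s_0/(2s_0+1)$. Beyond this threshold the price of adaptation is a power of $n$, which is found exactly. All simultaneously attainable rate exponents are characterized. When $c=0$, adaptation fails even for densities that do not vary with $n$. The upper bounds use a randomized estimator which tests moments of arbitrarily high order.

*AMS Subject Classification:* Primary 62G07, Secondary 62G20, 62C20.

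*Keywords:* Nonparametric density estimation, adaptation, relative error, small densities, moment matching.

## 1. Introduction

Let $X_1,\dots,X_n$ be drawn independently from an unknown density $f$ on $[0,1]$. The error of a nonnegative estimator $\hat f$ will be measured by

$$D(\hat f,f)=\int_0^1\frac{(\hat f-f)^2}{f}, \tag{1.1}$$

where $0/0=0$ and $x/0=\infty$ for $x>0$. Its expectation is the weighted mean integrated square error (MISE) of Marron (1984).

Stone (1982, Question 3) asked, in the regression setting, whether one estimator can attain the optimal rate for every degree of smoothness. Marron gave a positive answer for (1.1). He proved that a modified likelihood cross-validation is asymptotically equivalent to minimizing this MISE over a wide range of bandwidths, whatever the Hölder exponent of $f$. His other assumption on $f$ is that it is bounded away from zero on the interval of estimation. For unweighted error no such assumption is needed (Stone (1984)). It is thus natural to ask whether positivity is needed only by the likelihood method, or by every adaptive method, and how much of it is needed.

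This paper answers that question. Put

$$\sigma(s)=\frac{s}{s+1},\qquad \rho(s)=\frac{2s}{2s+1}. \tag{1.2}$$

If the smoothness $s$ is known, the rate $n^{-\sigma(s)}$ is attainable in probability with no lower bound on $f$. If $s$ is unknown and $f\ge c$, the price of adaptation is the factor

$$\max\{1,\;n^{-\rho(s)}/c\}.$$

Both statements are up to $n^{o(1)}$. So adaptation is free exactly when the lower bound on the density is at least the classical rate $n^{-2s/(2s+1)}$. The reason is that an adaptive estimator must, for some $f$, put mass $n^{-\rho(s)}$ into holes of $f$ too narrow to be seen.

Rates of the form $n^{-\sigma(s)}$ in squared Hellinger distance go back to Birgé (1986). The same quantity is a critical level of $f$ in Patschkowski and Rohde (2016), who study pointwise adaptation to small values of a density, and in Ray and Schmidt-Hieber (2019). Other obstructions to adaptation are known for estimation at a point (Lepski (1990)), for confidence intervals (Low (1997)), and under contamination (Liu and Gao (2019)). A conflict between covering a support and staying inside it also appears in a discrete model of Kalavasis, Mehrotra and Velegkas (2025). I know of no earlier form of the threshold above.

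The lower bounds below combine sparse mixtures (see Ingster and Suslina (2003)) with the moment matching method of Lepski, Nemirovski and Spokoiny (1999). Related uses of that method are in Cai and Low (2011), Wu and Yang (2019), and Canonne, Jain, Kamath and Li (2022).

Section 2 describes the difficulty and constructs the estimator. The theorems are stated in section 3, followed by remarks in section 4 and proofs in section 5.

## 2. Hidden holes and a modified estimator

The discussion up to (2.1) is heuristic. Suppose $f$ is close to $\lambda=n^{-u}$ on an interval of fixed length. A density of smoothness $s$ can fall from $\lambda$ to $c$ within a cell of width $w=n^{-a}$, provided $w^s\ge\lambda$. Such a cell holds $m=n\lambda w$ observations on average. If $m\to0$, an individual hole cannot be located.

An estimator which reports $0$ on the interval has error of order $\lambda$. One which reports $\lambda$ has error of order $\pi\lambda^2/c$, where $\pi$ is the proportion of cells containing holes. To be rate optimal at a higher smoothness $t$, with $\sigma(t)>u$, it must report about $\lambda$ whenever $f$ has that smoothness. So it needs an upper confidence bound for $\pi$.

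Such a bound comes from the $k$-th moment, $k$ even, of the relative oscillation of $f$ within cells. Holes contribute $\pi$ to this moment. Oscillations of smoothness $t$ contribute up to $\delta^k$, where $\delta=w^t/\lambda$. The moment is estimated from cells containing $k$ observations. There are about $z=m^k/w$ of these, so the standard error is $z^{-1/2}$. The best bound for $\pi$ is therefore about $\min_k(\delta^k+z^{-1/2})$, which has exponent

$$p(t,u,a)=\max_{k=0,2,4,\dots}\ \min\Big\{k(at-u),\ \frac{a-k(a+u-1)}2\Big\}. \tag{2.1}$$

The estimator will now be defined. It depends on a set $S\subset(0,\infty)$ and a function $\kappa\le\sigma$ on $S$. At smoothness $t$ it may ignore values of $f$ below about $n^{-\kappa(t)}$. The *standard choice* is $S=(0,\infty)$ and $\kappa=\sigma$.

Fix an integer $r\ge2$, which will later increase slowly with $n$. Put $K=2r^2$, $\ell=\log n$, and $\omega=n^{\varepsilon}$, where $\varepsilon=\varepsilon(r)>0$ is small. Take disjoint subsamples $\mathcal X_0,\dots,\mathcal X_K$ whose sizes are independent Poisson variables with mean $\nu=n/(2K+2)$. If the sizes total more than $n$, set $\hat f=0$. This has exponentially small probability, so the subsamples may be treated as independent Poisson processes of intensity $\nu f$.

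For a dyadic interval $J$, let $P_Jf$ be the $L^2(J)$ projection of $f$ on polynomials of degree at most $r$. Let $\hat P_J$ be its unbiased orthogonal series estimate from $\mathcal X_0$. Let $N_J$ count the points of $\mathcal X_0$ in $J$. For $|J|\ge1/n$ put

$$\bar f_J=\frac{N_J}{\nu|J|},\qquad d_J=\frac{3\ell(N_J+\ell^2)^{1/2}}{\nu|J|}.$$

First form a pilot estimate by the rule of Goldenshluger and Nemirovski (1997). Given $x$, intersect the intervals $\hat P_J(x)\pm2d_J$ over these $J\ni x$, from the shortest $J$ upward, for as long as the intersection is nonempty. Let $\tilde f(x)$ be the midpoint of the last nonempty intersection.

Next call a dyadic interval $Q$, with $|Q|\ge1/n$, *flat* if

$$\omega\le N_Q\le4\omega\quad\text{and}\quad \sup_Q|\hat P_Q-\bar f_Q|\le\bar f_Q/10. \tag{2.2}$$

Let $\mathcal Q_j$ be the set of flat intervals of length $2^{-j}$. Put $\lambda_j=\omega2^j/\nu=n^{-u_j}$, so that $\lambda_j\le\bar f_Q\le4\lambda_j$ for $Q\in\mathcal Q_j$. Define

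$$S_j=\{t\in S\cap[1/r,r]:\ u_j\le\kappa(t)-1/r\},\qquad t_j=\inf S_j.$$

Each level $j$ is now tested for holes. Let $\psi$ range over an orthonormal basis of the functions on $[0,1]$ which are polynomials of degree at most $r$ on each half and are orthogonal to all polynomials of degree at most $r$ (Alpert (1993)). Let $\psi_J$ be $\psi$ carried to $J$ by an affine change of variable, and zero outside $J$. For a dyadic length $w\in[n^{-r},2^{-j}]$ and $k\in\{2,4,\dots,K\}$, set

$$T=\sum_{J,\psi}\prod_{i=1}^k\sum_{X\in\mathcal X_i}\psi_J(X),\qquad V=\sum_J\prod_{i=1}^k\#(\mathcal X_i\cap J).$$

Here $J$ runs over the dyadic intervals of length $w$ inside members of $\mathcal Q_j$. Put $z=(\nu\lambda_jw)^k/w$ and $\delta=w^{t_j}/\lambda_j$. Level $j$ is *accepted* if $S_j\ne\emptyset$ and, for every such $(w,k)$ with $z\ge1$,

$$V\le\omega^{K+2}z,\qquad T\le\omega^{K+2}(z\delta^k+z^{1/2}). \tag{2.3}$$

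Finally, let $Q(x)$ be the shortest flat interval containing $x$, and define

$$\hat f(x)=\begin{cases}\min\{\tilde f(x)^+,\,2\bar f_{Q(x)}\}&\text{if }Q(x)\text{ exists and its level is accepted},\\ 0&\text{otherwise.}\end{cases} \tag{2.4}$$

## 3. Optimality Theorems

For $s>0$ and $k=\lceil s\rceil-1$, let

$$\|f\|_s=\max_{i\le k}\sup|f^{(i)}|+\sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^{s-k}}.$$

Let $F(s,L,c)$ be the class of densities on $[0,1]$ with $\|f\|_s\le L$ and $f\ge c$. Throughout, $c=n^{-\gamma}$ with $0<\gamma\le\infty$, and $\gamma=\infty$ means $c=0$. Estimators may be randomized.

An estimator *attains the exponent* $e\in\mathbb R$ at $(s,\gamma)$ if, for all $L$ and all $\eta>0$,

$$\sup_{f\in F(s,L,n^{-\gamma})}P_f\big[D(\hat f,f)>n^{-e+\eta}\big]\to0. \tag{3.1}$$

Theorem 3 below shows that the largest attainable exponent for known $s$ is

$$e^*(s,\gamma)=\frac{2s-\min\{\gamma,\sigma(s)\}}{2s+1}. \tag{3.2}$$

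As $\gamma$ grows from $0$ to $\sigma(s)$, this falls from $\rho(s)$ to $\sigma(s)$. It is constant thereafter.

**Theorem 1:**

(i) *A single estimator attains the exponent*

$$\bar e(s,\gamma)=e^*(s,\gamma)-(\gamma-\rho(s))^+$$

*for every $s>0$ and $0<\gamma<\infty$. Its MISE is also at most $n^{-\bar e(s,\gamma)+o(1)}$, uniformly over each $F(s,L,n^{-\gamma})$.*

(ii) *Fix $s>0$ and $0<\gamma<\infty$. If an estimator attains $e^*(t,\gamma)$ at $(t,\gamma)$ for all $t$ in a sequence decreasing strictly to $s$, then it attains no exponent above $\bar e(s,\gamma)$ at $(s,\gamma)$.*

**Corollary:** *Let $0<s_0<s_1$ and $0<\gamma<\infty$. One estimator can attain $e^*(s,\gamma)$ for all $s\in[s_0,s_1]$ if and only if*

$$\gamma\le\frac{2s_0}{2s_0+1}.$$

For example, suppose $f$ is at least Lipschitz. The minimax exponent at $s=1$ stops depending on $c$ at $c=n^{-1/2}$. Adaptation remains possible down to $c=n^{-2/3}$, and fails for every smaller power of $n$.

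The next theorem gives the cause of the threshold without reference to the weight $1/f$. Write

$$D_0(\hat f,f)=\int(\hat f^{1/2}-f^{1/2})^2,$$

and note that $D_0\le D$.

**Theorem 2:**

(i) *For all $s,L,\eta>0$, the estimator of Theorem 1 satisfies*

$$D_0(\hat f,f)\le n^{-\sigma(s)+\eta},\qquad \int_{\{\hat f>4f\}}\hat f\le n^{-\rho(s)+\eta},$$

*with probability tending to one, uniformly over $F(s,L,0)$.*

(ii) *Suppose an estimator attains $\sigma(t)$ at $(t,\infty)$, with $D_0$ in place of $D$, for all $t$ in a sequence decreasing strictly to $s>0$. Then for some $L$ and every $\eta>0$,*

$$\sup_{f\in F(s,L,0)}P_f\Big[\int_{\{f=0\}}\hat f>n^{-\rho(s)-\eta}\Big]\to1.$$

Other compromises between smoothness classes are possible, and they can all be described. Given $S$ and $\kappa\le\sigma$, call $(t,u,a)$ *admissible for $s$* if

$$t\in S,\qquad u<\kappa(t),\qquad 1-u<a<u/s. \tag{3.3}$$

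Let $H(s)$ be the infimum of $2u+p(t,u,a)$ over the admissible triples. If there are none, put $H(s)=\infty$, and read $H(s)-\gamma$ as $\infty$ even when $\gamma=\infty$.

**Theorem 3:** *Let $S\subset(0,\infty)$, $0<\gamma\le\infty$ and $e:S\to\mathbb R$ be arbitrary. Put $\kappa=\min(e,\sigma)$. One estimator can attain $e(s)$ at $(s,\gamma)$ for every $s\in S$ if and only if*

$$e(s)\le\min\{e^*(s,\gamma),\ H(s)-\gamma\}\quad\text{for all }s\in S. \tag{3.4}$$

An admissible triple exists exactly when $\kappa(t)>\sigma(s)$ for some $t\in S$. Taking $S=\{s\}$ therefore verifies (3.2). When $\gamma=\infty$, condition (3.4) becomes

$$e(t)\le\sigma(s)\quad\text{for all }s,t\in S. \tag{3.5}$$

So without a lower bound on $f$, the roughest class under consideration limits the rate on every class.

Marron's theorem concerns a fixed density. The failure (3.5) persists in that form.

**Theorem 4:** *Let $s>0$. Suppose $D(\hat f,f)$ is bounded in probability, as $n\to\infty$, for each fixed density with $\|f\|_s<\infty$. Then there is an infinitely differentiable density $f$ such that*

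$$\limsup_n P_f\big[D(\hat f,f)>n^{-v}\big]\ge\tfrac12\quad\text{for every }v>\sigma(s).$$

In particular, suppose an estimator is consistent for all Hölder continuous densities. Then for each $v>0$ it fails to reach the rate $n^{-v}$ at some $C^\infty$ density.

## 4. Remarks

**Remark 4.1.** The upper bounds never use $\int_0^1f=1$. They therefore also hold when $f$ is a density on the line and the error is measured on $[0,1]$, as in Marron (1984).

**Remark 4.2.** The estimator (2.4) need not integrate to one. By the Schwarz inequality, $|\int\hat f-1|\le D^{1/2}$ for a density on $[0,1]$. So normalizing multiplies the error by at most $16$ whenever $D\le1/4$.

**Remark 4.3.** The proof that (3.5) is necessary uses two properties of $D$: it dominates $D_0$, and it is infinite when $\hat f$ puts mass on $\{f=0\}$. Hence (3.5) is also necessary for the reverse Kullback–Leibler loss $\int[\hat f\log(\hat f/f)-\hat f+f]$.

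**Remark 4.4.** The theorems determine exponents only. The factors $n^{o(1)}$ are not identified, and (2.4) is not proposed for samples of practical size. The proof of Lemma B1 counts roots of polynomials in one variable, and nothing is claimed for higher dimensions.

## 5. Proofs of the Theorems

The proofs rest on three lemmas. The first concerns the exponent (2.1).

**Lemma A:** *Every triple admissible for $s$ satisfies $u>\sigma(s)$ and $u+p(t,u,a)\ge\rho(s)$. If $\kappa(t)=\sigma(t)$ along a sequence in $S$ decreasing strictly to $s$, then there are admissible triples, with $t$ in that sequence, for which $u\to\sigma(s)$ and $u+p\to\rho(s)$. In that case $H(s)=\sigma(s)+\rho(s)$.*

For the second, put $e_0=e^*(s,\gamma)$ if $\kappa(s)=\sigma(s)$, and $e_0=\kappa(s)$ otherwise. An event has *overwhelming probability* if its complement has probability $O(n^{-A})$ for every $A$.

**Lemma B:** *Fix $r$ and take $\varepsilon$ sufficiently small. The following holds for (2.4) with overwhelming probability, uniformly in $s\in S\cap[1/r,r]$, $\gamma\in(0,\infty]$ and $f\in F(s,r,n^{-\gamma})$. There is a set $Z$, empty if $H(s)=\infty$, outside which $\hat f\le4f$, and*

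$$\int_{Z^c}\frac{(\hat f-f)^2}f\le n^{-e_0+3/r}, \tag{5.1}$$

$$\int_Z\frac{(\hat f-f)^2}f\le n^{-(H(s)-\gamma)+1/r},\qquad \int_Z(\hat f+f)\le n^{-\rho(s)+1/r}. \tag{5.2}$$

The third constructs the hidden holes.

**Lemma C:** *Fix an even $k\ge0$ and an interval $I_0\subset[0,1]$. Let $\lambda,w,\delta,\pi$ and $m=n\lambda w$ be positive sequences tending to zero, with*

$$\pi=o(\delta^k),\qquad \pi/w\to\infty,\qquad \pi^2m^{k+2}/w\to0. \tag{5.3}$$

*Let $0\le c=o(\lambda)$, and let $f_n\ge c$ be densities equal to $\lambda$ on $I_0$. For large $n$ there are priors $\Pi_0,\Pi_1$ on densities $f\ge c$ with the following properties.*

(a) *The function $f-f_n$ is $C^\infty$ and is supported in the interior of $I_0$. For each $t>0$, $\|f-f_n\|_t$ is $O(\lambda\delta w^{-t})$ under $\Pi_0$ and $O(\lambda w^{-t})$ under $\Pi_1$. If $k=0$, then $\Pi_0$ is the point mass at $f_n$.*

(b) *Let $P_0,P_1$ be the corresponding joint laws of $f$ and the data. There is $c_1>0$ such that, for every estimator and every $x_n=o(\lambda)$,*

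$$P_1\big[\,|\{f=c,\ \hat f\ge\lambda/2\}|\ge c_1\pi\big]\ \ge\ P_0\big[D_0(\hat f,f)\le x_n\big]-o(1),$$

*where $|\cdot|$ is Lebesgue measure.*

**Proof of Theorem 3:**

Choose increasing integers $n_r$ such that, for $n\ge n_r$, the conclusions of Lemma B fail with probability at most $n^{-r}$ and the estimator (2.4) is bounded by $n$. Use the $r$-th estimator when $n_r\le n<n_{r+1}$. The resulting estimator depends only on $S$ and $\kappa$. It attains $\min\{e_0,H(s)-\gamma\}$ at each $(s,\gamma)$, $s\in S$, for which this is finite. Under (3.4), that exponent is at least $e(s)$. This proves sufficiency.

For necessity, let $b_0$ be a $C^\infty$ density supported in $(1/2,1)$. Take $I_0=[0,1/2]$ and

$$f_n=\lambda+(1-\lambda)b_0.$$

First let $\lambda=2\max(c,n^{-\sigma(s)})$ and $w=(\lambda/n)^{1/(2s+1)}$, so that $w^s\le\lambda$. In each of $M\asymp1/w$ cells of width $w$ in $I_0$, add a smooth bump of integral zero and height $\zeta w^s$, with an independent random sign. For a small constant $\zeta$, all these densities lie in a fixed $F(s,L,c)$. Changing one sign changes the density by an amount of order $\zeta^2/n$ in $D_0$.

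By Assouad's argument (Tsybakov (2009), section 2.7), every estimate of the signs errs in an expected proportion of cells that is bounded below. That proportion is at most one, so it exceeds a positive constant with probability bounded below. Choosing the signs nearest to $\hat f$ shows that $D_0$ is then at least of order $M/n\asymp n^{-e^*(s,\gamma)}$. Hence $e(s)\le e^*(s,\gamma)$.

Next let $(t,u,a)$ be admissible for $s$. It must be shown that $e(s)\le2u+p-\gamma$. If $u\ge\gamma$, this follows from $p\ge0$ and $e^*(s,\gamma)\le2u-\gamma$, the latter because $u>\sigma(s)$.

Suppose then that $u<\gamma$. Put

$$A_k=k(at-u),\qquad B_k=\tfrac12\big(a-k(a+u-1)\big).$$

Since $a>1-u$ and $u<\sigma(t)$, the sequence $A_k$ increases from $0$ and $B_k$ decreases from $a/2$. Let $k$ be the largest even integer with $A_k\le B_k$. By (2.1),

$$\max(A_k,B_{k+2})\le p\le a/2.$$

For $0<\eta<a/2$, conditions (5.3) therefore hold with

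$$\lambda=n^{-u},\quad w=n^{-a},\quad \delta=w^t/\lambda,\quad \pi=n^{-p-\eta}.$$

By Lemma C(a), $\Pi_0$ is carried by a fixed $F(t,L',c)$. Since $as<u$, $\Pi_1$ is carried by $F(s,L,c)$, with $L$ depending only on $s$. As $u<e(t)$, the estimator has $D_0\le x_n$ with $P_0$-probability tending to one, for some $x_n=o(\lambda)$. So with $P_1$-probability tending to one,

$$|\{f=c,\ \hat f\ge n^{-u}/2\}|\ge c_1n^{-p-\eta}. \tag{5.4}$$

On this event $D$ is at least of order $n^{\gamma-2u-p-\eta}$, and is infinite if $c=0$. Letting $\eta\to0$ completes the proof. ∎

**Proof of Theorems 1 and 2:**

Use the estimator just constructed, with the standard choice of $S$ and $\kappa$. Lemma A gives $H=\sigma+\rho$, and (3.2) gives

$$\min\{e^*(s,\gamma),\ \sigma(s)+\rho(s)-\gamma\}=\bar e(s,\gamma).$$

For finite $\gamma$, the error is always bounded by a fixed power of $n$, so the exceptional events contribute negligibly to the MISE. This proves Theorem 1(i). Theorem 2(i) follows from (5.1) and the second bound in (5.2), since $(\hat f^{1/2}-f^{1/2})^2\le\hat f+f$.

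Now let $S$ consist of $s$ and the given sequence. Theorem 1(ii) follows from Theorem 3 and Lemma A. For Theorem 2(ii), note that the derivation of (5.4) used only a bound on $D_0$ at smoothness $t$. With $c=0$, (5.4) gives mass at least $c_1n^{-u-p-\eta}/2$ on $\{f=0\}$. By Lemma A, $u+p$ may be taken arbitrarily close to $\rho(s)$. ∎

**Proof of Theorem 4:**

Let $\mathcal F$ be the set of $C^\infty$ densities vanishing to infinite order at $0$. In the $C^\infty$ topology it is a complete metric space. Cutting off near $0$ and renormalizing shows that the densities vanishing on a neighborhood of $0$ are dense in $\mathcal F$.

For fixed $n$ and $x$, the map $f\mapsto P_f[D(\hat f,f)>x]$ is lower semicontinuous under uniform convergence. Indeed, $D(\hat f,\cdot)$ is lower semicontinuous by Fatou's lemma, and the law of the sample is continuous in total variation.

Suppose the conclusion fails. Then $\mathcal F$ is the union of the closed sets

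$$\mathcal A_{v,N}=\{f\in\mathcal F:\ P_f[D>n^{-v}]\le\tfrac12\text{ for all }n\ge N\},$$

where $v\in(\sigma(s),1)$ is rational and $N$ is an integer. By Baire's theorem, the union of their interiors is dense. Hence a dense set of $f_*\in\mathcal F$ both vanish on some $[0,x_0]$ and are interior to some $\mathcal A_{v,N}$.

Fix such an $f_*$. Take a smooth $\chi\ge0$, supported in $(0,x_0)$ and equal to one on an interval $I_0$. Choose $\sigma(s)<u<v$ and $1-u<a<u/s$. With $\lambda=n^{-u}$, put

$$f_n=\Big(1-\lambda\int\chi\Big)f_*+\lambda\chi.$$

Then $f_n\in\mathcal A_{v,N}$ for large $n$. Apply Lemma C with $k=0$, $c=0$, $w=n^{-a}$, $\delta=\pi=w^{1/2}$ and $x_n=n^{-v}$. It gives $P_1[D=\infty]\ge\frac12-o(1)$. So for each large $n$, some $f\in\mathcal F$ with $\|f-f_*\|_s=o(1)$ has $P_f[D=\infty]>\frac14$.

Let $\mathcal G$ be the closure of $\mathcal F$ in the norm $\|\cdot\|_s$. The sets

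$$\mathcal B_N=\{f\in\mathcal G:\ P_f[D>N]>\tfrac14\text{ for some }n\ge N\}$$

are open, and have just been shown to be dense. By Baire's theorem they have a common point. At that density $D$ is not bounded in probability, contrary to hypothesis. ∎

**Proof of Lemma A:**

The inequality $1-u<u/s$ says that $u>\sigma(s)$. Write $u=\sigma(v)$, so that $s<v<t$, and put $\mu=a+u-1>0$. Then $at-u\ge av-u=v\mu$.

If $v\ge2s$, then $u\ge\sigma(2s)=\rho(s)$, and $p\ge0$ suffices. Suppose $v<2s$. Since $a<u/s$,

$$y:=\frac{v(a-2\mu)}{2v+1}>\Big(2-\frac vs\Big)\frac{v}{(v+1)(2v+1)}>0.$$

The interval $[y/v,\,a-2y]$ has length $2\mu$, so it contains $k\mu$ for some even $k$. For this $k$, both entries in (2.1) are at least $y$. Using $\rho(v)-\sigma(v)=v/((v+1)(2v+1))$,

$$u+p-\rho(s)\ \ge\ \frac{(v-s)(2s-v)}{s(2s+1)(v+1)(2v+1)}\ >\ 0.$$

For the second assertion, fix $t>s$ in the sequence and $a\in(1-\sigma(t),\sigma(t)/s)$. Let $u\uparrow\sigma(t)$. Since $\mu$ stays away from zero, only finitely many $k$ matter in (2.1). Thus

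$$p(t,u,a)\to p(t,\sigma(t),a)\le\max_{x\ge0}\min\Big\{tx,\frac{a-x}2\Big\}=\frac{at}{2t+1}.$$

As $t\downarrow s$, $a\to1/(s+1)$, and the right side tends to $\rho(s)-\sigma(s)$. ∎

**Proof of Lemma B:**

Constants $C$ depend only on $r$. Write $x\lesssim y$ if $x\le\omega^Cy$ for large $n$, with $C$ independent of $\varepsilon$. At the end, $\varepsilon$ is chosen so small that these factors are below $n^{1/r}$.

Put $m_J=\nu\int_Jf$. Bernstein's inequality for Poisson integrals and a union bound show that, with overwhelming probability, every dyadic $J$ with $|J|\ge1/n$ satisfies

$$|N_J-m_J|+\nu|J|\sup_J|\hat P_J-P_Jf|\le\ell m_J^{1/2}+\ell^2. \tag{5.5}$$

Assume (5.5) from now on. It implies $m_J\le2N_J+3\ell^2$, and hence

$$\sup_J|\hat P_J-P_Jf|\le\frac{\ell m_J^{1/2}+\ell^2}{\nu|J|}\le d_J. \tag{5.6}$$

For each flat $Q$ it also implies

$$m_Q=(1+o(1))N_Q\le5\omega,\qquad 0.8\,\bar f_Q\le P_Qf\le1.2\,\bar f_Q. \tag{5.7}$$

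By Taylor's theorem,

$$\sup_J|f-P_Jf|\le C|J|^s. \tag{5.8}$$

Let $Z$ be the set of $x$ for which $Q(x)$ exists, its level is accepted, and $f(x)<\bar f_{Q(x)}/2$. Outside $Z$, $\hat f\le4f$, so the integrand of (1.1) is at most $9f$.

Two further lemmas handle the pilot estimate and the tests. Write $R=n^{-e^*(s,\gamma)}$.

**Lemma B1:** *There is a set $G$ on which $Q(x)$ exists and $f(x)\le2\bar f_{Q(x)}$, such that*

$$\int_{G^c}f+\int_G\frac{(\tilde f-f)^2}f\lesssim R.$$

**Lemma B2:** *With overwhelming probability, every level $j$ with $s\in S_j$ is accepted. Moreover, at every accepted level, each tested pair $(w,k)$ satisfies*

$$w\sum_{J,\psi}\theta_{J,\psi}^k\lesssim\delta^k+z^{-1/2},\qquad\text{where }\ \theta_{J,\psi}=\frac1{\lambda_jw}\int\psi_Jf. \tag{5.9}$$

These are proved below. To deduce (5.1), note that the truncation in (2.4) cannot increase the error at points of $G$ whose level is accepted. By Lemma B1, these points together with $G^c\setminus Z$ contribute $\lesssim R$.

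A rejected level $j$ contributes at most the mass of its flat intervals, which is at most $5\lambda_j$. By Lemma B2, $s\notin S_j$, so $\lambda_j<n^{-\kappa(s)+1/r}$. If $\kappa(s)=\sigma(s)$ and $\mathcal Q_j\neq\emptyset$, then $c\le5\lambda_j$ forces $e^*(s,\gamma)\le\sigma(s)+1/r+o(1)$. In all cases the $O(\log n)$ rejected levels contribute $\lesssim n^{-e_0+2/r}$. This proves (5.1).

For (5.2), take $x\in Z$, and write $Q=Q(x)\in\mathcal Q_j$ and $\lambda=\lambda_j=n^{-u}$. By (5.7), $|f(x)-P_Qf(x)|\ge0.3\lambda$. On the other hand,

$$f(x)-P_Qf(x)=\lambda\sum_{J:\,x\in J\subset Q}\ \sum_\psi\theta_{J,\psi}\psi_J(x).$$

By (5.8), $|\theta_{J,\psi}|\le C|J|^s/\lambda$. So for a small constant $c_0$, the terms with $|J|^s\le c_0\lambda$ contribute at most $0.1\lambda$. The other terms have $|J|>n^{-r}$, and there are $O(\log n)$ of them. Thus $x$ lies in an interval $J$ with some $|\theta_{J,\psi}|\ge1/\omega$, whose length $w=n^{-a}$ satisfies $w^s>c_0\lambda$ and $w\le\omega/(\nu\lambda)$. For large $n$ this gives

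$$as\le u+\varepsilon,\qquad a\ge1-u-2\varepsilon. \tag{5.10}$$

Let $Z_{j,w}$ be the part of $Z$ arising from a given $j$ and $w$. By (5.9) and Markov's inequality,

$$|Z_{j,w}|\lesssim\delta^k+z^{-1/2}\qquad(k=0,2,\dots,K).$$

The cases $k=0$ and $z<1$, which are not tested, are trivial. Hence $|Z_{j,w}|\lesssim n^{-p_K(t_j,u,a)}$, where $p_K$ is (2.1) restricted to $k\le K$.

Suppose $Z_{j,w}$ is nonempty. Choose $t\in S_j$ within $\varepsilon$ of $t_j$, and put $u'=u+3\varepsilon$. If $\varepsilon<1/(6r)$, then $u'<\kappa(t)-1/(2r)$. By (5.10), $(t,u',a)$ is admissible for $s$. In particular, $Z$ is empty when $H(s)=\infty$.

Furthermore, $a<r$ and

$$at-u'>(1+t)(\sigma(t)-u')>1/(2r).$$

For $k\ge K=2r^2$, the minimum in (2.1) is therefore its second entry, which decreases in $k$. It follows that

$$p(t,u',a)=p_K(t,u',a)\le p_K(t_j,u,a)+C\varepsilon.$$

The definition of $H$ and Lemma A now give

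$$\lambda^2|Z_{j,w}|\lesssim n^{-H(s)},\qquad \lambda|Z_{j,w}|\lesssim n^{-\rho(s)}.$$

On $Z_{j,w}$, $c\le f\le2\lambda$ and $\hat f\le8\lambda$. Summing over the $O(\log^2n)$ pairs $(j,w)$ proves (5.2). ∎

**Proof of Lemma B1:**

Let $b=\max(c,\omega^2n^{-\sigma(s)})$. By (3.2),

$$b^{-1/s}\le(n/b)^{1/(2s+1)}\le nR. \tag{5.11}$$

Let $\zeta>0$ be a small constant depending on $r$. Divide $[0,1]$ into $O(b^{-1/s})$ intervals, on each of which $|f-q|\le\zeta b$ for a polynomial $q$ of degree at most $r$. Where $q$ is not constant, cut again at the solutions of $q=(1+\zeta)^ib/2$, $i\ge0$. Only $O(\log n)$ values of $i$ occur, and each gives at most $r$ cuts. The total number of pieces is thus $\lesssim nR$.

On a piece where $q\le b/2$, one has $f<b$. This can occur only if $b=\omega^2n^{-\sigma(s)}$, in which case $b\lesssim R$. So these pieces have total mass $\lesssim R$.

On any other piece, $|f-y|\le3\zeta y$ for a constant $y\ge b/2$. Let $w_0$ be the power of two with $1.5\omega\le\nu yw_0<3\omega$. Put into $G$ all dyadic intervals of length $w_0$ contained in the piece. The rest of the piece has mass $O(\omega/n)$, and hence $\int_{G^c}f\lesssim R$.

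For small $\zeta$, (5.5) shows that these dyadic intervals are flat. So for $x\in G$, the interval $Q(x)$ exists and lies in the same piece as $x$. By (5.7), $f(x)\le2\bar f_{Q(x)}$.

Put $h=(y/n)^{1/(2s+1)}$. Since $y\ge\omega^2n^{-\sigma(s)}/2$, one has $w_0\le h$. Partition the part of $G$ in the piece into maximal dyadic intervals $J$ of length at most $h$. Each has $|J|\ge w_0$. Their number is at most $O(\log n)$ plus $2/h$ times the length of the piece. By (5.11), the total number over all pieces is $\lesssim nR$.

For dyadic $J'\subset J$ with $|J'|\ge1/n$, (5.8) and (5.6) give

$$\sup_{J'}|f-P_{J'}f|\le C|J'|^s\le C\Big(\frac y{n|J'|}\Big)^{1/2}\le d_{J'}.$$

Thus for $x\in J$, all the intervals $\hat P_{J'}(x)\pm2d_{J'}$ with $x\in J'\subset J$ contain $f(x)$. It follows that $|\tilde f-f|\le4d_J$ on $J$. Since $d_J^2\le C\ell^2y/(n|J|)$,

$$\int_J\frac{(\tilde f-f)^2}f\le\frac{C\ell^2}n.$$

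Summing over $J$ completes the proof. ∎

**Proof of Lemma B2:**

Condition on $\mathcal X_0$. By independence of the subsamples,

$$ET=z\,w\sum_{J,\psi}\theta_{J,\psi}^k,\qquad EV=\sum_Jm_J^k.$$

Both $T$ and $V$ are sums over $J$ of independent variables $Y_J$. By (5.7), $m_J\le5\omega$. A Poisson variable with mean $m_J$ therefore has $q$-th moment at most $C_qm_J\omega^{q-1}$, so that

$$E|Y_J|^q\le C_q\omega^{k(q-1)}m_J^k.$$

Rosenthal's (1970) inequality states that, for $q\ge2$,

$$E\Big|\sum_J(Y_J-EY_J)\Big|^q\le C_q\Big[\Big(\sum_JEY_J^2\Big)^{q/2}+\sum_JE|Y_J|^q\Big].$$

The right side is at most $C_q\omega^{kq}(1+EV)^{q/2}$. Since $q$ is arbitrary, with overwhelming probability every triple $(j,w,k)$ satisfies

$$|T-ET|+|V-EV|\le\omega^{K+1}(1+EV)^{1/2}. \tag{5.12}$$

Suppose $s\in S_j$. Then $u_j\le\sigma(s)-1/r$, so each $Q\in\mathcal Q_j$ has

$$|Q|^s\le C\omega^rn^{-1/r}\lambda_j.$$

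This is $o(\lambda_j)$ if $\varepsilon<r^{-2}$. By (5.7) and (5.8), $f\le6\lambda_j$ on these intervals, and so $EV\le6^kz$. Also $s\ge t_j$ gives $|\theta_{J,\psi}|\le C\delta$, and so $ET\le Cz\delta^k$. Now (5.12) implies (2.3).

Conversely, suppose (2.3) holds, with $z\ge1$. Then (5.12) gives first $EV\lesssim z$, and then $ET\lesssim z\delta^k+z^{1/2}$. Dividing by $z$ gives (5.9). ∎

**Proof of Lemma C:**

Let $y_0,\dots,y_k$ be equally spaced from $-\delta$ to $\delta$, with $y_0=0$ if $k=0$. Let $L_0,\dots,L_k$ be their Lagrange polynomials, so that $|L_i(\pm1)|\le C\delta^{-k}$. Write $[y]$ for the point mass at $y$. Let $G_0$ be uniform on the $y_i$, and put

$$G_1=G_0+\frac\pi2\sum_{y=\pm1}\Big([y]-\sum_{i=0}^kL_i(y)[y_i]\Big).$$

Since $\pi=o(\delta^k)$, $G_1$ is a probability measure for large $n$. Let $\Delta_i$ be the difference between the $i$-th moments of $G_1$ and $G_0$. Interpolation gives $\Delta_i=0$ for $i\le k$, and symmetry gives $\Delta_{k+1}=0$. For $i\ge k+2$,

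$$|\Delta_i|\le\pi(1+C\delta^{i-k})\le C\pi.$$

Fix $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$ and $\int\varphi=0$, such that $\varphi=-1$ on an interval, called the *plateau*. Place $M=\lfloor|I_0|/w\rfloor$ disjoint cells of width $w$ in $I_0$. Let $\varphi_i$ be $\varphi$ carried to the $i$-th cell, and set

$$f=f_n+(\lambda-c)\sum_{i=1}^M\xi_i\varphi_i.$$

Under $\Pi_0$ and $\Pi_1$, the $\xi_i$ are independent with laws $G_0$ and $G_1$ respectively. These functions are densities bounded below by $c$, and (a) follows by scaling.

The cell counts have the same law for all $\xi$. Under either prior, given the counts, the configurations in different cells are independent. Put $\varphi_*=(1-c/\lambda)\varphi$. A cell containing $N$ points has rescaled positions $U_1,\dots,U_N$, whose density under $\Pi_\iota$ is

$$g_\iota=\int\prod_{l=1}^N\big(1+\xi\varphi_*(U_l)\big)\,G_\iota(d\xi),\qquad \iota=0,1.$$

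Here $g_0\ge2^{-N}$. The products $\prod_{l\in A}\varphi_*(U_l)$, for $A\subset\{1,\dots,N\}$, are orthogonal in $L^2[0,1]^N$ and have norm at most one. Hence

$$\int\frac{(g_1-g_0)^2}{g_0}\le2^N\sum_i\binom Ni\Delta_i^2\le C\pi^24^N1_{\{N\ge k+2\}}.$$

The count $N$ is binomial with mean $m$, so $P[N=i]\le m^i/i!$. Kullback–Leibler divergence is bounded by chi-square divergence. By the chain rule, the divergence between the two marginal laws of the data is therefore at most $CM\pi^2m^{k+2}$. This tends to zero by (5.3), and so does their total variation distance.

Call a cell *exposed* if it contains no observation and $\hat f\ge\lambda/2$ on at least half of its plateau. Let $\mathcal E$ be the event that at least $M/2$ cells are exposed. It depends only on the data and the randomization of the estimator.

Under $\Pi_0$, $f=(1+o(1))\lambda$ on $I_0$. So $D_0\le x_n$ implies $|\{\hat f<\lambda/2\}\cap I_0|=o(1)$. Also, the expected number of nonempty cells is at most $Mm=o(M)$. Consequently

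$$P_1[\mathcal E]\ge P_0[\mathcal E]-o(1)\ge P_0[D_0\le x_n]-o(1).$$

Finally, work under $P_1$ and condition on the data and the randomization. The likelihood does not involve the $\xi_i$ of empty cells, so these remain independent with law $G_1$. Each equals $1$ with probability $\pi/2$. Since $M\pi\to\infty$, on $\mathcal E$ at least $M\pi/8$ exposed cells have $\xi_i=1$, with conditional probability tending to one. On the plateau of each such cell, $f=c$. Each therefore contributes a fixed multiple of $w$ to $|\{f=c,\ \hat f\ge\lambda/2\}|$, which proves (b). ∎
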